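# Tight Approximation Rates of Spline Kolmogorov–Arnold Networks for Every Smooth Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Liu [1] showed that a piecewise-linear Kolmogorov–Arnold network (KAN) with $d$ inputs, $T\ge2$ layers and $\Lambda$ parameters can have order $\Lambda^{dT}$ linear regions, polynomially more than a dense ReLU network. Their count leaves open whether these regions buy accuracy, and what happens for the higher-degree splines used in practice. We determine the approximation rate of KANs with splines of any degree $p$, for each individual smooth target $f$ on $[0,1]^d$. Let $T\ge3$ and $1\le q<\infty$. Unless $f$ belongs to an explicit space of exactly representable polynomials, the best $L^q$ error is

$$\Theta\big(\Lambda^{-T\kappa(f)}\big),\qquad \kappa(f)=p^T+p-(p-1)\min\{r(f),\,p^{T-1}+1\},$$

where $r(f)$ measures how many variables of $f$ interact. For $T=2$ the same exponent holds up to $o(1)$. A fixed architecture on a uniform grid attains the rate, and neither free knots nor growing widths improve it. For cubic splines, the known scaling exponent $4$ becomes $20$, $16$, $12$ or $8$ with two layers, and lies between $30$ and $84$ with three. We also find the exact order on every Hölder ball for $T\ge3$. Finally, we prove that dense $\mathrm{ReLU}^p$ networks have exponent $\lceil T/2\rceil(p^T+1)$. Thus KANs are polynomially more accurate when few variables interact, whereas for $p\ge3$ they are polynomially less accurate when many do.

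## 1 Introduction

A KAN computes with learnable univariate splines on its edges and with additions at its nodes [2]. It can therefore be enlarged by refining the splines while its graph stays fixed. The main theoretical argument for this design is a scaling law. If the target is a composition of smooth KAN layers, then splines of degree $p$ give error $O(\Lambda^{-(p+1)})$ with $\Lambda$ parameters [2, Theorem 2.1]. This estimate treats each edge separately, and its exponent does not involve the depth.

Region counts suggest that much more is possible. For $p=1$, Su and Liu [1] proved that $T$ KAN layers can create order $\Lambda^{dT}$ regions, against order $\Lambda^{d\lceil T/2\rceil}$ for a dense ReLU network with $T$ hidden layers. The first number corresponds to a mesh of size $\Lambda^{-T}$. However, only $\Lambda$ parameters control the formulas on all these regions. A region count does not show that the formulas can be fitted to a prescribed function.

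Higher degrees raise a second difficulty. A layer can fold its input, which creates regions, or multiply, which raises the local polynomial degree. It is not clear that both resources can be used in full at once. The local degree also depends on the direction, because the first layer cannot multiply different coordinates.

We show that both resources can be used in full, for every smooth target. The paper makes three contributions.

- **Matching upper and lower bounds for every smooth target.** We identify a space $\mathcal V$ that contains all local polynomials of a KAN, and the lowest order $\kappa(f)$ at which the Taylor expansions of $f$ leave $\mathcal V$. For $T\ge3$, the best error has exact order $\Lambda^{-T\kappa(f)}$ (Corollary 4.10). The upper bound uses ordinary B-splines on a uniform grid and one architecture for all targets.

- **The exact order on Hölder balls.** For $T\ge3$ and every smoothness $s>0$, the worst-case error has order $(\Lambda\log\Lambda)^{-s/d}+\Lambda^{-T\kappa_d}$, where $\kappa_d$ is the least value of $\kappa(f)$ in dimension $d$ (Theorem 4.11).

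- **A KAN–$\mathrm{ReLU}^p$ comparison that can go either way.** Under the depth and parameter conventions of [1], we determine which model has the better exponent on a given target (Theorem 5.1). For instance, two-layer cubic KANs win exactly when $r(f)\le3$.

## 2 Related Work

Montúfar et al. [6] used folding to create many linear regions in deep networks. Schoots et al. [3] bounded the number of regions of piecewise-linear KANs, and Su and Liu [1] found its order. Telgarsky [7] counted polynomial pieces along lines. Gribonval et al. [10] showed that, in terms of the number of weights, the exponent of this count for $\mathrm{ReLU}^p$ networks is half the depth. Yarotsky [8] and Petersen and Voigtlaender [9] turned counts along lines into error lower bounds for ReLU networks; see also Lai et al. [14]. Our lower bound follows this method. It uses mixed differences, since restriction to a single line does not give the right order for KANs.

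On the constructive side, Yarotsky [8] approximated $x^2$ by repeatedly folding an interpolation residual. Fixed-depth constructions for polynomials appear in [9, 11]. Shen et al. [12] and Nagler [13] obtained optimal ReLU rates on Hölder balls at sufficiently large depth. He et al. [15] showed that $T$ layers of $\mathrm{ReLU}^p$ units reproduce polynomials of degree $p^T$ and shallow $\mathrm{ReLU}^{p^T}$ networks. In one variable this gives the classical spline order $p^T+1$, without the factor $T$ obtained here.

For KANs, Liu et al. [2] proved the exponent $p+1$ quoted above. Wang et al. [4] obtained the rate $\Lambda^{-2s/d}$ on Sobolev balls by letting the depth grow. Ni et al. [5] proved a worst-case lower bound that, at fixed depth, has order $(\Lambda^2\log\Lambda)^{-s/d}$ in the uniform norm. They also observed experimentally that the advantage of cubic KANs shrinks when the target couples several coordinates. Theorem 5.1 establishes an asymptotic effect of this kind.

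Three further ingredients are borrowed. Difference quotients place derivatives of the activation in the closure of a network class, as in Petersen et al. [16]. The logarithmic gain in Theorem 4.11 uses the idea, from [8], of storing a short list of residual profiles. The corresponding lower bound is the VC-dimension argument of Maiorov and Ratsaby [17] and Siegel [18].

## 3 Preliminaries

This section fixes the notation and the network models. Proofs of all results are collected in Appendix A.

### 3.1 Mathematical Tools

Fix integers $d,p\ge1$ and $T\ge2$, and a real number $1\le q<\infty$. Let $Q=[0,1)^d$, and let $\|\cdot\|_q$ be the norm of $L^q(Q)$. A function is *smooth* if it is $C^\infty$ on $[0,1]^d$. Write $[m]=\{1,\dots,m\}$, $\sigma(t)=\max\{t,0\}$ and $\langle t\rangle=t-\lfloor t\rfloor$. Multi-indices are ordered componentwise, with $|\alpha|=\sum_i\alpha_i$ and $\operatorname{supp}\alpha=\{i:\alpha_i>0\}$.

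**Definition 3.1 (Hölder ball).** Let $s=m+\theta$ with an integer $m\ge0$ and $0<\theta\le1$. The set $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $\theta$-Hölder with constant $1$.

**Definition 3.2 (Spline).** A spline with $k$ segments is a $C^{p-1}$ function on $\mathbb R$ that is a polynomial of degree at most $p$ on each of the intervals determined by $k-1$ knots. For $G\in\mathbb N$, let $\mathcal B_G$ be the span of the $G+p$ B-splines of degree $p$ on the grid $G^{-1}\mathbb Z$ that do not vanish identically on $[0,1]$.

We use the following standard facts [19]. A B-spline is positive in the interior of a union of $p+1$ consecutive grid intervals and zero elsewhere. On any bounded interval, a spline with knots in $G^{-1}\mathbb Z$ is a combination of the B-splines that do not vanish identically there. Each member of $\mathcal B_G$ is Lipschitz, has compact support, and is a combination of $G+2p+1$ functions $\sigma(t-\tau)^p$.

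Inverting a Vandermonde matrix gives

$$\xi^{m-i}t^i\in\operatorname{span}\{(\xi+jt)^m:0\le j\le m\},\qquad 0\le i\le m.\tag{1}$$

By induction on the number of variables, $x^\alpha$ is a combination of powers $(a\cdot x)^{|\alpha|}$ with integer vectors $a$ supported in $\operatorname{supp}\alpha$.

### 3.2 Spline KANs

**Definition 3.3 (Spline KAN).** Let $\mathbf n=(n_0,\dots,n_T)$ with $n_0=d$ and $n_T=1$. A spline KAN with architecture $\mathbf n$ computes $g(x)=z^{(T)}_1$, where

$$z^{(0)}=x,\qquad z^{(\ell)}_j=\sum_{i=1}^{n_{\ell-1}}\phi_{\ell,j,i}\big(z^{(\ell-1)}_i\big),$$

and each $\phi_{\ell,j,i}$ is a spline with at most $k\ge2$ segments and its own knots. Its parameter count is

$$\Lambda_{\mathrm{KAN}}(\mathbf n,k)=(2k+p-1)\sum_{\ell=1}^Tn_{\ell-1}n_\ell .$$

It is a *grid KAN* if all its edges lie in one space $\mathcal B_G$.

For $p=1$ this is the count of [1]. Grid KANs have no trainable knots, so they belong to both knot parameterizations considered there. A grid KAN with a fixed architecture has $O(G)$ parameters.

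We write $E_{\mathrm{KAN}}(f,\Lambda)$ for the infimum of $\|f-g\|_q$ over all $T$-layer spline KANs $g$ with at most $\Lambda$ parameters. The widths, the number of segments and the knots are all optimized.

## 4 Approximation Rates of Spline KANs

We first describe what a KAN computes on one region. We then derive a lower bound on the error and construct networks that attain it.

### 4.1 Polynomials Computed on One Region

The *pattern* of an input records, for every edge, the half-open knot interval that contains the argument of that edge. A *region* is the set of inputs with a given pattern. Define

$$\mathcal I=\Big\{\alpha:\sum_{i=1}^d\lceil\alpha_i/p\rceil\le p^{T-1}\Big\},\qquad \mathcal V=\operatorname{span}\{x^\alpha:\alpha\in\mathcal I\},$$

and, for $r\ge1$,

$$\kappa_r=p^T+p-(p-1)\min\{r,\,p^{T-1}+1\}.$$

The sequence $\kappa_r$ is nonincreasing. It starts at $p^T+1$ and is eventually equal to $p^{T-1}+1$.

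**Proposition 4.1 (Local polynomials).**

(a) On each region, a $T$-layer spline KAN agrees with a member of $\mathcal V$.

(b) If $\alpha\notin\mathcal I$ and $|\operatorname{supp}\alpha|=r$, then $|\alpha|\ge\kappa_r$. Moreover, some $\beta\le\alpha$ satisfies $\beta\notin\mathcal I$ and $|\beta|=\kappa_r$.

A smooth function $f$ lies in $\mathcal V$ exactly when $\partial^\alpha f\equiv0$ for all $\alpha\notin\mathcal I$. Such a function is computed exactly by a finite KAN with polynomial edges, since by (1) each layer after the first can multiply $p$ factors. All other smooth targets are classified by one integer.

**Definition 4.2 (Interaction order).** For smooth $f\notin\mathcal V$, let

$$r(f)=\max\{|\operatorname{supp}\alpha|:\alpha\notin\mathcal I,\ \partial^\alpha f\not\equiv0\},\qquad \kappa(f)=\kappa_{r(f)}.$$

**Example 4.3.** If $f$ is a sum of smooth functions of at most $r$ variables each, then $r(f)\le r$. If $f(x)=e^{a\cdot x}$ with $a\ne0$, then $r(f)$ is the number of nonzero entries of $a$. For $p=3$ and $T=2$, the monomials

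$$x_1^{10},\qquad x_1^4x_2^4,\qquad x_1^4x_2x_3,\qquad x_1x_2x_3x_4$$

lie outside $\mathcal V$ and have degrees $\kappa_1,\dots,\kappa_4$.

### 4.2 Lower Bounds on the Approximation Error

**Lemma 4.4 (Error forced by a partition).** Let $f$ be smooth, $\alpha\neq0$ and $\partial^\alpha f\not\equiv0$. Suppose that $\mathbb R^d$ is partitioned into finitely many Borel sets, on each of which $g$ agrees with a polynomial annihilated by $\partial^\alpha$. Suppose also that every axis-parallel line can be cut at no more than $N$ points, $N\ge1$, into open intervals that each lie in one part. Then

$$\|f-g\|_1\ge cN^{-|\alpha|},$$

where $c>0$ depends only on $f$ and $\alpha$.

**Theorem 4.5 (Lower bound).** For every smooth $f\notin\mathcal V$ there is $c>0$ such that

$$E_{\mathrm{KAN}}(f,\Lambda)\ge c\,\Lambda^{-T\kappa(f)}\qquad\text{for all }\Lambda\ge1 .$$

### 4.3 Matching Upper Bounds on the Approximation Error

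We carry out the construction in an auxiliary model whose layers can look up a stored value and multiply at the same time.

**Definition 4.6 (Table networks).** Fix resolutions $k_1,\dots,k_T\in\mathbb N$ and a constant $C\in\mathbb N$.

- $\mathcal N_1$ is the vector space of functions $\sum_i\phi_i(x_i)$ on $Q$, where each $\phi_i$ is a polynomial of degree at most $p$ on every interval $[j/k_1,(j+1)/k_1)$. Continuity is not required.
- For $\ell\ge2$, an *$\ell$-table* is a function $c(\lfloor u\rfloor)$, where $c:\mathbb Z\to\mathbb R$ is arbitrary, $u\in\mathcal N_{\ell-1}$ and $|u|\le Ck_\ell$ on $Q$.
- $\mathcal N_\ell$ consists of the sums of at most $C$ products $b\,v_1\cdots v_p$, where $b$ is an $\ell$-table and $v_1,\dots,v_p\in\mathcal N_{\ell-1}$.

**Lemma 4.7 (Realization by B-splines).** There are an architecture $\mathbf n$ and an integer $L$, depending only on $d,p,T,C$, with the following property. Let $\mu$ be a Borel probability measure on $Q$ whose coordinate marginals have no atoms. Every member of $\mathcal N_T$ is a limit in $L^q(\mu)$ of KANs with architecture $\mathbf n$ whose edges in layer $\ell$ lie in $\mathcal B_{Lk_\ell}$.

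*Remark.* The $p$th derivative of a spline is an arbitrary step function on its grid. A $p$-fold mixed difference of one spline therefore returns a stored value multiplied by $p$ other nodes. The lookup costs none of the layer's polynomial degree.

**Proposition 4.8 (Piecewise polynomials).** Let $r\in\mathbb N$ and $s>0$. Let $\iota\in\mathcal N_1$ take values in $\{0,\dots,D-1\}$, and let

$$F(x)=\sum_{|\alpha|<s}b_\alpha(\iota(x))\,x^\alpha,\qquad |b_\alpha|\le1,$$

where $b_\alpha=0$ unless $\alpha\in\mathcal I$ or $|\operatorname{supp}\alpha|\le r$. For a constant $C$ depending only on $d,p,T,s$, there is $\widetilde F\in\mathcal N_T$ with

$$\sup_Q|F-\widetilde F|\le C\,(k_1\cdots k_T)^{-\kappa_r}$$

in each of the following cases.

(a) Either $r=1$ or $k_1\le k_2$, and $\mathcal N_T$ is formed with $Dk_T$ in place of $k_T$.

(b) $T\ge3$ and $k_1=\dots=k_T\ge D$.

*Remark.* Layer $\ell$ splits a power of a node into a piecewise Taylor polynomial and a remainder of size $k_\ell^{-\kappa_r}$. The Taylor polynomial is computed exactly. The remainder is a combination of powers of folded nodes, which the next layer treats in the same way. The key point is that all powers of degree below $\kappa_r$ of a folded node remain exactly computable, although one layer has been spent. Every layer, including the last, therefore gains the order that belongs to the full depth.

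**Theorem 4.9 (Upper bound).** Let $T\ge3$. There is an architecture $\mathbf n$, depending only on $d,p,T$, such that for every smooth $f\notin\mathcal V$ and all large $\Lambda$, some grid KAN $g$ with architecture $\mathbf n$ and at most $\Lambda$ parameters satisfies

$$\|f-g\|_q=O_{f,p,T}\big(\Lambda^{-T\kappa(f)}\big).$$

The grid does not depend on $f$. For $T=2$ and any $\varepsilon>0$, the same holds with $2\kappa(f)-\varepsilon$ in place of $T\kappa(f)$. In that case the architecture and the constant also depend on $\varepsilon$.

Theorems 4.5 and 4.9 together give the main result.

**Corollary 4.10 (Tight rates).** For every smooth $f\notin\mathcal V$, as $\Lambda\to\infty$,

$$E_{\mathrm{KAN}}(f,\Lambda)=\begin{cases}\Theta_{f,p,T}\big(\Lambda^{-T\kappa(f)}\big),&T\ge3,\\[2pt] \Lambda^{-2\kappa(f)+o(1)},&T=2.\end{cases}$$

Under finite smoothness, exactly one further obstruction appears.

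**Theorem 4.11 (Hölder balls).** For $T\ge3$ and $s>0$, as $\Lambda\to\infty$,

$$\sup_{f\in\mathcal H^s}E_{\mathrm{KAN}}(f,\Lambda)=\Theta_{d,p,T,s}\Big((\Lambda\log\Lambda)^{-s/d}+\Lambda^{-T\kappa_d}\Big).$$

Grid KANs with a fixed architecture attain the upper bound.

## 5 Comparison with Existing KAN Rates and $\mathrm{ReLU}^p$ Networks

The exponent in [2] is $p+1$. Ours is at least $T(p^{T-1}+1)\ge2(p+1)$, and it needs no compositional assumption on the target. For $p\ge2$ it grows exponentially with the depth. The settings differ in two respects: the estimate of [2] holds in the uniform norm, and it keeps the architecture of the given composition, whereas we choose a sufficiently wide fixed architecture.

We next extend the equal-budget comparison of [1] from regions to errors. A dense $\mathrm{ReLU}^p$ network has $T$ hidden layers with activation $\sigma^p$ and an affine output. With widths $m_0=d,m_1,\dots,m_T,m_{T+1}=1$, its parameter count is $\sum_{\ell=1}^{T+1}(m_{\ell-1}+1)m_\ell$. Let $E_{\mathrm{MLP}}(f,\Lambda)$ be the infimum of the $L^q$ error over such networks with at most $\Lambda$ parameters.

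**Theorem 5.1 (Errors at equal parameter budgets).** Let $T\ge2$, and let $f$ be smooth and not a polynomial of degree at most $p^T$. Then

$$E_{\mathrm{MLP}}(f,\Lambda)=\Lambda^{-\lceil T/2\rceil(p^T+1)+o(1)},\qquad \frac{E_{\mathrm{MLP}}(f,\Lambda)}{E_{\mathrm{KAN}}(f,\Lambda)}=\Lambda^{\gamma(f)+o(1)},$$

where

$$\gamma(f)=T\kappa(f)-\lceil T/2\rceil(p^T+1).$$

If $p=1$ or $r(f)=1$, then $\gamma(f)=\lfloor T/2\rfloor(p^T+1)>0$. If $p\ge3$ and $r(f)>p^{T-1}$, then $\gamma(f)<0$.

*Remark.* Each exponent is the product of a mesh exponent and a local order. KANs have the finer mesh, as the region counts of [1] suggest. Dense networks have the larger space of local polynomials when $p,d\ge2$. The second effect is absent for piecewise-linear networks, but it can outweigh the first.

**Example 5.2.** For cubic splines and $r=r(f)$, the exponents are as follows.

| $T$ | Bound of [2] | KAN | Dense $\mathrm{ReLU}^3$ | KAN is better exactly when |
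|---|---|---|---|---|
| 2 | 4 | $24-4\min\{r,4\}$ | 10 | $r\le3$ |
| 3 | 4 | $90-6\min\{r,10\}$ | 56 | $r\le5$ |
| 4 | 4 | $336-8\min\{r,28\}$ | 164 | $r\le21$ |

The benchmark $\exp(\sin(\pi x_1)+x_2^2)$ of [2] has $r=2$. Its optimal KAN exponent is $16$ with two layers and $78$ with three.

## 6 Conclusion

The optimal scaling exponent of a spline KAN on a smooth target is $T\kappa(f)$. The factor $T$ is the mesh exponent behind the region count of [1]. The factor $\kappa(f)$ is set by the degree, the depth and the interactions in the target. Their product decides whether a KAN or a dense network of the same size is asymptotically more accurate.

These results concern best approximation. The constructions place no bound on the coefficients, and we make no claim about training. The lower bounds also hold in the uniform norm, but the upper bounds are proved only for $q<\infty$. We have not determined whether the $o(1)$ in Corollary 4.10 can be removed.

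## Appendix A: Proofs

The constant $C$ of Definition 4.6 may be enlarged finitely many times during a proof. Neither $C$ nor any implied constant depends on the resolutions $k_\ell$, on $D$, on the mesh parameter $M$ below, or on $\Lambda$.

With this convention, $\mathcal N_\ell$ contains the constants and is closed under linear combinations of $O(1)$ terms with arbitrary real coefficients. Also $\mathcal N_\ell\subseteq\mathcal N_{\ell+1}$. Every member of $\mathcal N_\ell$ is a bounded function, although its bound may depend on the resolutions. We write $F\in\mathcal N_T+O(\delta)$ if $F$ is within $O(\delta)$ of a member of $\mathcal N_T$, uniformly on $Q$. Throughout, $P=p^{T-1}$.

### A.1 Proof of Proposition 4.1

(a) On a region, replace every edge by its active polynomial piece. Each first-layer node is then a linear combination of the functions $x_i^j$ with $0\le j\le p$. The output is a polynomial of degree at most $P$ in these nodes. In a product of at most $P$ functions $x_i^j$, the exponent $\alpha_i$ requires at least $\lceil\alpha_i/p\rceil$ factors. Hence every monomial $x^\alpha$ that occurs has $\alpha\in\mathcal I$.

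(b) Put $a_i=\lceil\alpha_i/p\rceil$, so that $\sum_ia_i\ge P+1$. On $\operatorname{supp}\alpha$ we have $\alpha_i\ge pa_i-(p-1)$ and $\alpha_i\ge a_i$. Therefore

$$|\alpha|\ge\max\{p(P+1)-(p-1)r,\ P+1\}=\kappa_r .$$

Choose integers $0\le a_i'\le a_i$ with sum $P+1$, exactly $\min\{r,P+1\}$ of which are nonzero. Set $\beta_i=pa_i'-(p-1)$ if $a_i'>0$, and $\beta_i=0$ otherwise. Then $\beta\le\alpha$ and $|\beta|=\kappa_r$. Since $\lceil\beta_i/p\rceil=a_i'$, we also have $\beta\notin\mathcal I$. ∎

### A.2 Proof of Lemma 4.4

After changing the signs of $f$ and $g$ if necessary, choose a closed cube $B$ of volume $|B|>0$ and numbers $h_0,\delta>0$ such that

$$\partial^\alpha f\ge\delta\quad\text{on}\quad B+[0,h_0|\alpha|]^d\subset Q .$$

For $0<h\le h_0$, consider the mixed difference

$$\Delta_h^\alpha f(x)=\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta f(x+h\beta).$$

It equals $h^{|\alpha|}$ times a weighted average of $\partial^\alpha f$ over the box with corners $x$ and $x+h\alpha$. Thus $\Delta_h^\alpha f\ge\delta h^{|\alpha|}$ on $B$. For the same reason, $\Delta^\alpha_h$ annihilates every polynomial annihilated by $\partial^\alpha$.

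Let $e_i$ be the $i$th unit vector, and let $A$ be the number of pairs $(\beta,i)$ with $\beta+e_i\le\alpha$. Fix one such pair. The points $x+h\beta$ and $x+h\beta+he_i$ lie in different parts only if the closed segment between them contains a cut point of its line. By Fubini's theorem, the set of such $x\in B$ has measure at most $Nh$.

Take $h=N^{-1}\min\{h_0,|B|/(2A)\}$. Then there is $B'\subseteq B$ of measure at least $|B|/2$ such that, for each $x\in B'$, all the points $x+h\beta$ with $\beta\le\alpha$ lie in one part. Hence $\Delta_h^\alpha g=0$ on $B'$, and

$$\tfrac12|B|\,\delta h^{|\alpha|}\le\int_{B'}|\Delta_h^\alpha(f-g)|\le2^{|\alpha|}\|f-g\|_1 .$$

Substituting the value of $h$ proves the lemma. ∎

### A.3 Proof of Theorem 4.5

Let $g$ be a spline KAN with at most $\Lambda$ parameters. Let $K_\ell\le\Lambda$ be the total number of knots on the edges of layer $\ell$.

Consider an open interval of a line on which the pattern of the first $\ell-1$ layers is constant. On it, the argument of each edge in layer $\ell$ is a polynomial of degree at most $p^{\ell-1}$. This polynomial is either constant or meets each knot at most $p^{\ell-1}$ times. By induction, every line can be cut at fewer than

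$$N=\prod_{\ell=1}^T\big(1+p^{\ell-1}K_\ell\big)\tag{2}$$

points into open intervals of constant pattern. Here $N=O(\Lambda^T)$.

Choose $\alpha\notin\mathcal I$ with $\partial^\alpha f\not\equiv0$ and $|\operatorname{supp}\alpha|=r(f)$. Proposition 4.1(b) gives $\beta\le\alpha$ with $\beta\notin\mathcal I$ and $|\beta|=\kappa(f)$. Since $\beta\le\alpha$, we have $\partial^\beta f\not\equiv0$. Since $\mathcal I$ is closed downward, $\partial^\beta$ annihilates $\mathcal V$. Proposition 4.1(a) and Lemma 4.4 now give

$$\|f-g\|_q\ge\|f-g\|_1\ge cN^{-\kappa(f)}\ge c'\Lambda^{-T\kappa(f)}.$$

The constant $c'$ does not depend on $g$, which proves the theorem. ∎

### A.4 Proof of Lemma 4.7

Put $L=2C+p+1$. Let $\mathcal G_\ell$ be the $L^q(\mu)$-closure of the scalar-output $\ell$-layer KANs of width $O(1)$ whose edges in layer $j$ lie in $\mathcal B_{Lk_j}$. The width bound is enlarged finitely many times below and depends only on $d,p,T,C$.

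The class $\mathcal G_\ell$ contains the constants. By placing networks side by side, it is closed under linear combinations of $O(1)$ terms. By dominated convergence, it is closed under bounded almost-everywhere limits. Since members of $\mathcal B_G$ are Lipschitz,

$$u\in\mathcal G_{\ell-1},\ \ g\in\mathcal B_{Lk_\ell}\quad\Longrightarrow\quad g(u)\in\mathcal G_\ell.\tag{3}$$

**Step 1: if $u\in\mathcal N_1$ and $g\in\mathcal B_{Lk_2}$, then $g(u)\in\mathcal G_2$.**

Write $u=\sum_i\phi_i(x_i)$. Call $[j/k_1,(j+1)/k_1)$, for $0\le j<k_1$, a block of parity $j\bmod2$. Each block consists of $L\ge p+1$ intervals of the first-layer grid.

On one block, $\phi_i$ is a combination of the B-splines that do not vanish identically there. These B-splines vanish on all other blocks of the same parity. Summing over blocks gives, for $e\in\{0,1\}$, a function $\phi_{i,e}\in\mathcal B_{Lk_1}$ that equals $\phi_i$ on every block of parity $e$.

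Let $\omega_e\in\mathcal B_{Lk_1}$ be the sum of the B-splines supported in the closure of a block of parity $1-e$. It is positive in the interior of those blocks and zero on the blocks of parity $e$. For $R>0$, the function

$$\sum_{e\in\{0,1\}^d}g\Big(\sum_{i=1}^d(\phi_{i,e_i}+R\,\omega_{e_i})(x_i)\Big)$$

is a two-layer KAN of width $2^d$, bounded independently of $R$.

For $\mu$-almost every $x$, no coordinate lies in $k_1^{-1}\mathbb Z$. For such $x$, exactly one $e$ lists the parities of the blocks that contain its coordinates, and the corresponding term equals $g(u(x))$. In every other term, the argument tends to infinity with $R$. That term eventually vanishes because $g$ has compact support. Letting $R\to\infty$ proves Step 1.

**Step 2: $\mathcal N_\ell\subseteq\mathcal G_\ell$ for $2\le\ell\le T$.**

We use induction on $\ell$. It suffices to treat one product $c(\lfloor u\rfloor)v_1\cdots v_p$.

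Let $H$ be a $p$-fold antiderivative of $c(\lfloor\cdot\rfloor)$. It is $C^{p-1}$, and it is a polynomial of degree at most $p$ between consecutive integers. Put $K=Ck_\ell+1$ and $G=Lk_\ell\ge2K$. There is $g\in\mathcal B_G$ such that $H(z)=g((z+K)/G)$ for $|z|\le K$.

Applying the fundamental theorem of calculus $p$ times gives

$$\frac1{\varepsilon^{p}}\sum_{S\subseteq[p]}(-1)^{p-|S|}H\Big(u+\sqrt\varepsilon+\varepsilon\sum_{j\in S}v_j\Big)=v_1\cdots v_p\int_{[0,1]^p}c\Big(\Big\lfloor u+\sqrt\varepsilon+\varepsilon\sum_{j=1}^pt_jv_j\Big\rfloor\Big)\,dt .\tag{4}$$

The $v_j$ are bounded. For small $\varepsilon>0$, every perturbation of $u$ in (4) therefore lies in $(0,2\sqrt\varepsilon)\subset(0,1)$.

Each term on the left is then a multiple of $g$ applied to an affine combination of $u,v_1,\dots,v_p$. It lies in $\mathcal G_\ell$, by Step 1 if $\ell=2$, and by (3) and the induction hypothesis if $\ell>2$. The width does not depend on $\varepsilon$.

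The right side is bounded uniformly in $\varepsilon$. Since the floor function is right-continuous, it converges at every point to $c(\lfloor u\rfloor)v_1\cdots v_p$ as $\varepsilon\downarrow0$. This proves Step 2.

Padding with zero edges gives one architecture for all members of $\mathcal N_T$. ∎

### A.5 Proof of Proposition 4.8

Write $\kappa=\kappa_r$. All exponents $m$ below are at most $s+1$.

Let $\mathcal A_\ell$ consist of the sums of $O(1)$ products of $p^{T-\ell}$ members of $\mathcal N_\ell$. Shorter products are included because $1\in\mathcal N_\ell$, and $\mathcal A_T=\mathcal N_T$.

For $\ell<T$, divide the factors of such a product into $p^{T-\ell-1}$ groups of size $p$. The product of one group with any $(\ell+1)$-table lies in $\mathcal N_{\ell+1}$. Hence, for $(\ell+1)$-tables $b$ and $b'$,

$$b\,\mathcal A_\ell\subseteq\mathcal A_{\ell+1},\tag{5}$$

$$b\,b'\,\mathcal A_\ell\subseteq\mathcal A_{\ell+1}\qquad\text{if }p^{T-\ell-1}\ge2 .\tag{6}$$

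In particular, $\mathcal A_1\subseteq\dots\subseteq\mathcal A_T=\mathcal N_T$.

Call $u$ *$\ell$-regular* if

$$u\in\mathcal N_\ell,\qquad \sup_Q|u|=O(1),\qquad u^i\in\mathcal A_\ell\ \text{ for }0\le i<\kappa .$$

For $K\ge1$, expand by the binomial theorem and apply (1) to the terms with $i\ge\kappa$. This gives the identity

$$\Big(\xi+\frac tK\Big)^m=\sum_{i=0}^{\min\{m,\kappa-1\}}\binom miK^{-i}\xi^{m-i}t^i+K^{-\kappa}\sum_{j=0}^m\lambda_j(\xi+jt)^m,\tag{7}$$

with constants $\lambda_j=O(1)$, uniformly in $K$.

**Step 1: a later layer.**

Let $u$ be $\ell$-regular with $\ell<T$. Apply (7) with

$$K=k_{\ell+1},\qquad \xi=\lfloor Ku\rfloor/K,\qquad t=Ku-\lfloor Ku\rfloor .$$

The left side of (7) is $u^m$.

Every function of $\lfloor Ku\rfloor$ is an $(\ell+1)$-table. A polynomial in $\xi$ and $t$ of degree less than $\kappa$ in $t$ therefore has the form $\sum_{i<\kappa}c_iu^i$ with $(\ell+1)$-tables $c_i$. By (5), it lies in $\mathcal A_{\ell+1}$.

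This applies to the first sum in (7). It also applies to $w_j^i$ for $i<\kappa$, where $w_j=\xi+jt$. Moreover, $w_j=O(1)$, and $w_j$ is an $(\ell+1)$-table plus a constant multiple of $u$, so $w_j\in\mathcal N_{\ell+1}$. We obtain

$$u^m=A+k_{\ell+1}^{-\kappa}\sum_{j=0}^m\lambda_jw_j^m,\qquad A\in\mathcal A_{\ell+1},\quad w_j\ \text{is }(\ell+1)\text{-regular}.\tag{8}$$

A power of a $T$-regular function is $O(1)$. Downward induction with (8) thus shows that, for every $\ell$-regular $u$,

$$u^m\in\mathcal N_T+O\big((k_{\ell+1}\cdots k_T)^{-\kappa}\big).\tag{9}$$

**Step 2: the first layer.**

Let $J\subseteq[d]$ with $|J|\le r$. Consider $u=\sum_{i\in J}y_i(x_i)$, where each $y_i$ is $O(1)$ and affine on every interval $[j/k_1,(j+1)/k_1)$. We claim that $u$ is $1$-regular.

A power of $u$ of degree less than $\kappa$ is a combination of products $y^\beta$ with $\operatorname{supp}\beta\subseteq J$ and $|\beta|<\kappa_r$. Proposition 4.1(b) and the monotonicity of $\kappa_r$ force $\beta\in\mathcal I$. Hence $y^\beta$ is a product of at most $P$ factors $y_i^j$ with $j\le p$. These factors lie in $\mathcal N_1$, so $y^\beta\in\mathcal A_1$. This proves the claim.

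Now let $\operatorname{supp}\alpha=J$ and $m=|\alpha|\ge1$. Write $x^\alpha$ as a fixed combination of powers $(a\cdot x)^m$ with $a\in\mathbb Z^J$. For each power, apply (7) with

$$K=k_1,\qquad \xi=k_1^{-1}\sum_{i\in J}a_i\lfloor k_1x_i\rfloor,\qquad t=\sum_{i\in J}a_i\langle k_1x_i\rangle .$$

By the claim, $t$ and all the functions $\xi+jt$ are $1$-regular. Under either hypothesis of case (a), we have $\xi^{m-i}t^i\in\mathcal A_2$ for $i<\kappa$:

- Suppose $k_1\le k_2$. The function $k_1\xi\in\mathcal N_1$ is integer-valued and of size $O(k_2)$. So $\xi^{m-i}$ is a $2$-table, and (5) applies.
- Suppose $r=1$. Then $\xi^{m-i}$ is a step function of the only coordinate involved. It can be absorbed into one of the $P$ factors of $t^i$, so the product already lies in $\mathcal A_1$.

Consequently,

$$x^\alpha=A+k_1^{-\kappa}\sum_j\lambda_ju_j^m,\qquad A\in\mathcal A_2,\tag{10}$$

with $O(1)$ terms, $\lambda_j=O(1)$ and $1$-regular functions $u_j$. Together with (9), this gives

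$$x^\alpha\in\mathcal N_T+O\big((k_1\cdots k_T)^{-\kappa}\big).\tag{11}$$

If $\alpha\in\mathcal I$, then $x^\alpha\in\mathcal A_1$ whatever its support, and (11) holds with zero error.

**Step 3: case (a).**

Multiply the approximant in (11) by $b_\alpha(\iota)$. This does not increase the error. The approximant is a sum of products $c(\lfloor u\rfloor)v_1\cdots v_p$ with $|u|\le K:=Ck_T$.

The function $u+(2K+1)\iota$ lies in $\mathcal N_{T-1}$ and has size $O(Dk_T)$. Its integer part determines both $\lfloor u\rfloor$ and $\iota$. Hence $b_\alpha(\iota)\,c(\lfloor u\rfloor)$ is a $T$-table for the resolution $Dk_T$. Summing over $\alpha$ proves (a).

**Step 4: case (b).**

Let $k$ be the common resolution and put $b=b_\alpha(\iota)$. Since $D\le k$, the function $b$ is both a $2$-table and a $3$-table. If $\alpha\in\mathcal I$, then $bx^\alpha\in\mathcal A_2$ by (5).

Otherwise, apply (8) to each power in (10). This gives

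$$b\,x^\alpha=bA+k^{-2\kappa}\sum_j\lambda_j\,b\,w_j^m,\qquad A\in\mathcal A_2,$$

with $O(1)$ terms and $\lambda_j=O(1)$. Since $T\ge3$, (5) shows that $bA\in\mathcal A_3\subseteq\mathcal N_T$.

Each $w=w_j$ is $O(1)$ and has the form $c+\eta u$, where $c$ is a $2$-table, $\eta$ is a constant and $u$ is $1$-regular. By (1), $bw^m$ is a fixed combination of the powers $z^{m+1}$, where $z=w+j'b$ and $0\le j'\le m+1$.

We claim that each such $z$ is $2$-regular. Clearly $z\in\mathcal N_2$ and $z=O(1)$. If $p=1$, then $\kappa=2$ and nothing more is required. If $p\ge2$, then for $i<\kappa$ the power $z^i$ is a combination of products $b^{i_1}c^{i_2}u^{i_3}$ with $i_3<\kappa$. Here $b^{i_1}$ and $c^{i_2}$ are $2$-tables and $u^{i_3}\in\mathcal A_1$. Since $p^{T-2}\ge2$, (6) gives $z^i\in\mathcal A_2$. This proves the claim.

By (9), $bw^m\in\mathcal N_T+O(k^{-(T-2)\kappa})$. Therefore $bx^\alpha\in\mathcal N_T+O(k^{-T\kappa})$, and summing over $\alpha$ proves (b). ∎

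### A.6 Proof of Theorem 4.9

We begin with a construction that is also used in the remaining proofs. For $M\in\mathbb N$, divide $Q$ into $M^d$ equal half-open cubes and number them by

$$\iota(x)=\sum_{i=1}^dM^{i-1}\lfloor Mx_i\rfloor\in\{0,\dots,M^d-1\}.$$

If $M$ divides $k_1$, then $\iota\in\mathcal N_1$.

For $f\in\mathcal H^s$, let $F_M$ agree on each cube with the Taylor polynomial of $f$ at the lower corner, keeping the terms of order less than $s$. Then

$$\sup_Q|f-F_M|=O(M^{-s}),\qquad F_M=\sum_{|\alpha|<s}b_\alpha(\iota)\,x^\alpha,\qquad b_\alpha=O(1).\tag{12}$$

Only the derivatives $\partial^\beta f$ with $\beta\ge\alpha$ contribute to $b_\alpha$. Thus $b_\alpha=0$ whenever $\partial^\alpha f\equiv0$.

Now let $f\notin\mathcal V$ be smooth. For any fixed $s$, we may multiply $f$ by a positive constant so that $f\in\mathcal H^s$ and $|b_\alpha|\le1$. By Definition 4.2, $F_M$ then has the form required in Proposition 4.8, with $r=r(f)$ and $D=M^d$.

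**The case $T\ge3$.** Take $s=dT(p^T+1)$ and $k_1=\dots=k_T=k=M^d$. Then $M^{-s}\le k^{-T\kappa(f)}$. Proposition 4.8(b) and (12) give

$$f\in\mathcal N_T+O\big(k^{-T\kappa(f)}\big),$$

with $C$ depending only on $d,p,T$. Apply Lemma 4.7 with Lebesgue measure. It yields a grid KAN with a fixed architecture, grid size $Lk$ and $L^q$ error $O(k^{-T\kappa(f)})$.

This KAN has $\Theta(M^d)$ parameters. Taking the largest $M$ that the budget allows gives $k=\Theta(\Lambda)$, as required.

**The case $T=2$.** Fix $a\in\mathbb N$, and take $k_1=k_2=M^a$ and $s=2a(p^2+1)$. Proposition 4.8(a) and (12) approximate $f$ within $O(M^{-2a\kappa(f)})$ by a table network with resolutions $(M^a,M^{a+d})$. This is also a table network with both resolutions equal to $M^{a+d}$.

Lemma 4.7 gives a grid KAN with $\Theta(M^{a+d})$ parameters and the same order of error. The resulting exponent is $2\kappa(f)\,a/(a+d)$. Since $\kappa(f)\le p^2+1$, it exceeds $2\kappa(f)-\varepsilon$ once $a$ is large in terms of $d,p,\varepsilon$. ∎

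### A.7 Proof of Corollary 4.10

For $T\ge3$, combine Theorems 4.5 and 4.9. For $T=2$, do the same and let $\varepsilon\downarrow0$. ∎

### A.8 Proof of Theorem 4.11

We use two published results.

- The ball $\mathcal H^s$ has a $\delta$-net in the uniform norm with $\exp(O(\delta^{-d/s}))$ elements as $\delta\to0$ [20].
- Consider a feedforward architecture of bounded depth, with $W$ weights and biases and a fixed piecewise-polynomial activation. Its thresholded outputs have VC dimension $O(W\log W)$ [21].

**Upper bound.** Take $k_1=\dots=k_T=k=M^d$. By (12) and Proposition 4.8(b) with $r=d$, we have $F_M\in\mathcal N_T+O(k^{-T\kappa_d})$, uniformly over $f\in\mathcal H^s$.

Put $t=(\langle Mx_1\rangle,\dots,\langle Mx_d\rangle)$ and write

$$f-F_M=M^{-s}\rho_\iota(t).$$

By Taylor's theorem, the functions $\rho_0,\dots,\rho_{k-1}$ lie in a fixed multiple of $\mathcal H^s$. For large $k$, this set contains a $\delta$-net $\psi_0,\dots,\psi_{n-1}$ with $n\le\sqrt k$ and $\delta=\Theta((\log k)^{-s/d})$.

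Let $j=j(\iota)$ be the index of a net element within $\delta$ of $\rho_\iota$, and put $R=\lfloor k^{1/(2d)}\rfloor$. The functions $j$ and $\lfloor Rt_i\rfloor$ are $2$-tables. Hence

$$u=R^dj+\sum_{i=1}^dR^{i-1}\lfloor Rt_i\rfloor$$

lies in $\mathcal N_2$. It takes integer values in $[0,k)$, and it determines $j$ and all the $\lfloor Rt_i\rfloor$. So $\psi_j(\lfloor Rt\rfloor/R)$, with the floor taken componentwise, is a $3$-table.

This table differs from $\rho_\iota(t)$ by $O(\delta+R^{-\min\{s,1\}})=O(\delta)$. Therefore

$$f\in\mathcal N_T+O\big((k\log k)^{-s/d}+k^{-T\kappa_d}\big).$$

Lemma 4.7 finishes the upper bound, as in Section A.6.

**Lower bound.** A small multiple of $e^{x_1+\dots+x_d}$ lies in $\mathcal H^s$ and has interaction order $d$. Theorem 4.5 therefore gives the term $\Lambda^{-T\kappa_d}$.

For the other term, we bound the number of sign patterns. By (1), a polynomial of degree at most $p$ is a combination of the $2p+2$ functions $\sigma(\pm(t+j))^p$, $0\le j\le p$. Each edge is thus a combination of $O(k)$ units with activation $\sigma^p$. Each node value can be passed on through $2p+2$ such units. For fixed $(\mathbf n,k)$, the KANs therefore belong to one $\sigma^p$ architecture of bounded depth with $O(\Lambda)$ weights. Their VC dimension is at most an integer $v=\Theta(\Lambda\log\Lambda)$.

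There are at most $\Lambda^T$ choices of $(\mathbf n,k)$. By the Sauer–Shelah lemma, all KANs within the budget produce at most

$$\Pi=\Lambda^T(eN/v)^v$$

sign patterns on any $N\ge v$ points. Choose $M$ minimal such that $N=M^d$ exceeds a sufficiently large constant multiple of $v$. Then $\Pi e^{-N/8}\le1/2$ and $N=O(\Lambda\log\Lambda)$.

Let $\psi$ be a smooth function supported in $(0,1)^d$ and equal to $1$ on $Y=[1/4,3/4]^d$. For a small fixed $c>0$, all the functions

$$f_\epsilon(x)=cM^{-s}\sum_{\nu\in\{0,\dots,M-1\}^d}\epsilon_\nu\,\psi(Mx-\nu),\qquad \epsilon\in\{-1,1\}^N,$$

lie in $\mathcal H^s$.

Say that $\epsilon$ is *matched* at $y\in Y$ if some KAN $g$ within the budget satisfies $\epsilon_\nu\, g((\nu+y)/M)>0$ for at least $3N/4$ indices $\nu$. This condition is open in $y$. By Hoeffding's inequality and a union bound, a uniformly random $\epsilon$ is matched at a given $y$ with probability at most $\Pi e^{-N/8}\le1/2$.

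By Fubini's theorem, some $\epsilon$ is unmatched on at least half of $Y$. For this $\epsilon$ and every $g$ within the budget,

$$\|f_\epsilon-g\|_1\ge\frac1N\int_Y\sum_\nu\Big|(f_\epsilon-g)\Big(\frac{\nu+y}M\Big)\Big|\,dy\ge2^{-d-3}cM^{-s}.$$

This has order $(\Lambda\log\Lambda)^{-s/d}$. The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

### A.9 Proof of Theorem 5.1

Put $\Gamma=\lceil T/2\rceil(p^T+1)$.

**Lower bound.** On each activation region, a $\mathrm{ReLU}^p$ network is a polynomial of degree at most $p^T$. The count (2) applies with $K_\ell=m_\ell$.

As in [1], group consecutive hidden widths into pairs, leaving one over if $T$ is odd. The product of each pair, and each single width, is at most $\Lambda$. Hence $\prod_{\ell=1}^Tm_\ell\le\Lambda^{\lceil T/2\rceil}$, and $N=O(\Lambda^{\lceil T/2\rceil})$.

By assumption, $\partial^\alpha f\not\equiv0$ for some $\alpha$ with $|\alpha|=p^T+1$. Lemma 4.4 gives $E_{\mathrm{MLP}}(f,\Lambda)\ge c\Lambda^{-\Gamma}$.

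**Upper bound.** Fix $a\in\mathbb N$ and put $s=a\Gamma$. By (1), there are nonconstant affine functions $y_1,\dots,y_{d'}:Q\to[0,1)$ whose powers $y_i^m$, $m<s$, span the polynomials of degree less than $s$. We may assume that $y_i=x_i$ for $i\le d$.

After rescaling $f$, the function in (12) can be written as

$$F_M=\sum_{i=1}^{d'}\sum_{m<s}b_{i,m}(\iota)\,y_i^m,\qquad |b_{i,m}|\le1 .$$

Regard the right side as a function of $y\in[0,1)^{d'}$, with $\iota$ depending on the first $d$ coordinates. Apply Proposition 4.8(a) in dimension $d'$ with

$$r=1,\qquad D=M^d,\qquad k_\ell=\begin{cases}M^a,&\ell\text{ odd},\\ 1,&\ell\text{ even}.\end{cases}$$

Since $\kappa_1=p^T+1$, the error is $O(M^{-a\Gamma})$. The Taylor error in (12) has the same order.

Let $\mu$ be the image of Lebesgue measure under $x\mapsto y(x)$. Its marginals have no atoms, because no $y_i$ is constant. Lemma 4.7 gives a KAN $g$ of bounded width with

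$$\|f-g\circ y\|_q=O(M^{-a\Gamma}).$$

Expand each edge of $g$ in the functions $\sigma(t-\tau)^p$. Then $g\circ y$ is a dense $\mathrm{ReLU}^p$ network with $T$ hidden layers, of widths $m_\ell=O(k_\ell)$ for $\ell<T$ and $m_T=O(M^dk_T)$. Since $k_{\ell-1}k_\ell=M^a$ for $2\le\ell\le T$, it has $O(M^{a+d})$ parameters. Thus

$$E_{\mathrm{MLP}}(f,\Lambda)=O\big(\Lambda^{-\Gamma a/(a+d)}\big)$$

for every fixed $a$. Together with the lower bound, this gives $E_{\mathrm{MLP}}(f,\Lambda)=\Lambda^{-\Gamma+o(1)}$.

**The ratio.** Members of $\mathcal V$ have degree at most $p^T$, so $f\notin\mathcal V$. The formula for the ratio now follows from Corollary 4.10.

If $p=1$ or $r(f)=1$, then $\kappa(f)=p^T+1$, and so $\gamma(f)=\lfloor T/2\rfloor(p^T+1)$.

If $p\ge3$ and $r(f)>P$, then $\kappa(f)=P+1$ and $P\ge3$. In this case

$$\gamma(f)\le T(P+1)-\frac T2(pP+1)=\frac T2\big(1-(p-2)P\big)<0 .$$

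This proves the theorem. ∎
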